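# Adversarial Online Learning with Variable Plays and Bounded Memory: The Memory–Regret Tradeoff of the Pursuit-Evasion Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much memory the defender needs in the variable-play pursuit-evasion game of Wang and Masoud. The defender scans a changing number of the $N$ locations and competes with the best fixed ranking. Their algorithm, Exp3.M-VP, stores one weight per location. We show that its regret can be linear, and we prove a lower bound for every algorithm with bounded memory. When the number of plays ranges over $\Omega(N)$ values, average regret $\varepsilon$ requires $\Omega(N\min\{\varepsilon^{-1/2},N\})$ bits against an attacker that learns only whether it was caught. A new algorithm matches this bound up to logarithmic factors. If the attacker also sees which locations were scanned, the requirement rises to $\tilde\Theta(N/\varepsilon)$ for $\varepsilon\ge N^{-1/2}$. With a fixed number of plays, $O(N\log(N/\varepsilon))$ bits suffice.

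## I. Introduction

An intrusion monitor in a connected vehicle shares its hardware with other tasks. It can inspect only some sensors at a time, and their number changes with the load. It also has little memory, while its opponent may keep a long record of earlier attempts.

Wang and Masoud [1] modeled the first limitation as a repeated pursuit-evasion game. An attacker compromises one of $N$ locations while the defender scans $M_t$ of them, where $a\le M_t\le b$. The benchmark is the best nested family of scanning sets, or equivalently the best ranking of the locations. Their algorithm keeps a single vector of $N$ weights for all budgets, and they state an $O(\sqrt T)$ regret bound for it. This suggests that variable plays need no more memory than fixed plays. We show that they can need polynomially more, although a ranking takes only $O(N\log N)$ bits to write down.

This paper makes three contributions. First, we give a four-location example on which Exp3.M-VP has linear regret. Second, we bound what any repair can achieve. With $K=b-a+1$ possible budgets and $N\le S\le NK$ bits of memory, every defender can be forced to have regret $\Omega((K/S)^2T)$. Finally, we prove that this bound is tight up to logarithmic factors when $K=\Omega(N)$. The matching algorithm relies on the attacker's limited feedback in [1], and we show that the exponent changes without it.

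## II. Literature Review

Auer et al. [2] introduced Exp3 for adversarial bandits. Uchiya et al. [3] extended it to a fixed number of plays using $O(N)$ words of memory. Wang and Liu [4] studied these algorithms in hide-and-seek, and [1] added variable plays. Helmbold and Warmuth [5] learn permutations with an $N\times N$ matrix of weights.

Xu and Zhao [6] studied adversarial bandits with bounded memory. For prediction with $n$ experts, Srinivas et al. [7] proved lower bounds that already hold for independent losses. Peng and Zhang [8] proved an $\Omega(\min\{\varepsilon^{-1}\log n,n\})$ bound against an adversary that sees the learner's mixed strategy. Woodruff et al. [9] treated deterministic and robust algorithms.

The closest work is that of Peng and Rubinstein [10], whose adversary sees past actions. Over long horizons they obtain average regret $\varepsilon$ with $\tilde O(\sqrt n/\varepsilon)$ space. They also show that regret $o(\varepsilon^2T)$ needs $\tilde\Omega(\sqrt n/\varepsilon)$ space for $n^{-1/2}<\varepsilon<1$. That lower bound uses unstructured experts and never exceeds the number of actions. Here only one location is rewarded per round, and the defender need not follow any ranking. Our bound reaches the square of the number of locations.

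We borrow several ideas. Our attacker follows the principle of [10] of favoring a hidden comparator while punishing recent actions, but we analyze it by a rate–distortion argument. Our defender uses online gradient ascent [11] with randomized rounding [12], a surrogate gradient in the spirit of [13], and the sketch of Alon, Matias and Szegedy [14] on dyadic intervals. Limiting what an adaptive opponent learns about a sketch's randomness is an idea of Hassidim et al. [15].

## III. System Model and Problem Formulation

| Symbol | Meaning |
|---|---|
| $N$, $T$ | number of locations, horizon |
| $M_t\in\{a,\dots,b\}$ | budget (number of plays) in round $t$ |
| $K=b-a+1$ | number of possible budgets |
| $I_t$, $J_t$ | attacked location, scanned set |
| $s_t$ | indicator that $I_t\in J_t$ |
| $S$ | defender's memory in bits |

### A. System Model

We assume throughout that $1\le a\le b\le N/2$. In round $t$ the budget $M_t$ is announced. The attacker then picks $I_t$, and the defender simultaneously picks $J_t$ with $|J_t|=M_t$. The defender observes $s_t$, and also $I_t$ if $s_t=1$.

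A *blind* attacker observes only $s_t$, as in [1]. A *watchful* attacker observes $J_t$ after the round. We let the attacker choose the budgets from its own information. This includes any scaling function of the defender's past rewards. Our lower bounds use only fixed periodic budgets.

### B. Problem Formulation: Bounded-Memory Game

For a ranking $\sigma$, let $A^\sigma_m$ be its first $m$ locations. The pseudo-regret is
$$\bar R(T)=\max_\sigma\ \mathbb E\sum_{t=1}^T\big(\mathbf 1\{I_t\in A^\sigma_{M_t}\}-s_t\big).$$
For a fixed sequence of budgets and attacks, this is the pseudo-regret of [1].

An *$S$-bit defender* carries one of at most $2^S$ states from one round to the next. Its actions and transitions may be randomized. The lower bounds hold even if it is also given a clock, a private read-only random string, and the value of $I_t$ after every round. Our algorithm uses none of these.

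We write $\mathbf e_i$ for a unit vector, $\|\cdot\|$ for the Euclidean norm, and $y(A)=\sum_{m\in A}y(m)$.

## IV. Algorithms for the Attacker and the Defender

### A. The Attacker

The attacker holds a secret target coverage for each of $L\le K$ budgets. It prefers locations whose recent coverage is below the target. Put
$$\delta=\lfloor K/L\rfloor/N,\qquad m_j=a-1+j\delta N\quad(1\le j\le L).$$
The targets $x^1,\dots,x^L\in\mathbb R^N$ satisfy
$$\textstyle\sum_i x^j_i=m_j,\qquad |x^j_i-m_j/N|\le\delta/2.\tag{1}$$

> **Algorithm 1: Probe-and-Strike** (parameters $0<\gamma<1$ and $0<\lambda\le1/(2\delta)$)
>
> Set $u^j_i=m_j/N$. The budgets cycle through $m_1,\dots,m_L$. In a round with budget $m_j$:
> 1. Let $\phi_i$ be $x^j_i-u^j_i$ clipped to $[-\delta,\delta]$, and let $\bar\phi$ be the mean of the $\phi_i$.
> 2. With probability $1/2$, *probe* a uniformly random location. Otherwise *strike* location $i$ with probability $(1+\lambda(\phi_i-\bar\phi))/N$.
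> 3. Set $u^j_i\leftarrow(1-\gamma)u^j_i+\gamma\mathbf 1\{i\in J_t\}$. A blind attacker does this only after a probe, and only for $i=I_t$. A watchful attacker does it for every $i$.
>
> In a final incomplete cycle, always probe.

### B. The Defender

The defender stores each location's coverage as a coarse staircase function of the budget. Rounding to a staircase loses reward in proportion to the drift of the attacks. Small secret bets on that drift recover the loss.

Given $\varepsilon\in(0,1]$, set
$$\varepsilon_0=\frac\varepsilon8,\quad B=\lceil(N/\varepsilon_0)^5\rceil,\quad d=\lceil36\ln B\rceil,\quad n=\Big\lceil\frac{4480d^2}{\sqrt{\varepsilon_0}}\Big\rceil,\quad\eta=\frac1{(nB)^2}.$$

**The table.** The *levels* are $h_k=\sin^2\frac{\pi k}{2n}$ for $0\le k\le n$. Let $\Delta_k=h_{k+1}-h_k$ for $k<n$, and $\Delta_n=0$. For $k<n$ we have $\Delta_k=\sin\frac{\pi}{2n}\sin\frac{\pi(2k+1)}{2n}$, so
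$$\frac1{n^2}\le\Delta_k\le\min\Big\{\frac2n,\ \frac{4\sqrt{h_k(1-h_k)}}n+\frac3{n^2}\Big\}.\tag{2}$$
The table holds a level $p^m_i$ for every location $i$ and budget $m$. Each row $p_i$ is nondecreasing in $m$. During play, each column $p^m$ has sum at most $2m$. A *piece* is a nonempty interval $P=\{m:p_i^m=h_k\}$ of a row. Only the endpoints and the level of each piece are stored.

The operation $\mathrm{Step}(i,y)$ projects $p_i+y$ onto the nondecreasing vectors in $[0,1]^K$. It then rounds every entry, without bias, to one of the two surrounding levels. All entries use the same uniform random threshold, so the row stays nondecreasing.

**Meeting the budget.** In a round with budget $m$, put
$$r_i=p_i^m(1-p_i^m),\qquad Q=\textstyle\sum_ir_i,\qquad U=\sum_ip_i^m-m,$$
and define the probability vector
$$w=\begin{cases}r/Q&\text{if }|U|<Q/2,\\ p^m/(m+U)&\text{if }U\ge Q/2,\\ (\mathbf 1-p^m)/(N-m-U)&\text{otherwise.}\end{cases}$$
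Let
$$\tilde p=p^m-Uw,\qquad\rho_i=\tilde p_i(1-\tilde p_i),\qquad g=\mathbf e_{I_t}-w_{I_t}\mathbf 1.$$
For bets $z\in[-\frac1{16},\frac1{16}]^N$, define $\beta_i(z)=\tilde p_i+r_iz_i-w_i\sum_jr_jz_j$. Dependent rounding [16] draws an $m$-set with any prescribed marginals in $[0,1]^N$ that sum to $m$.

**The bettors.** A piece at level $k<n$ is *active* if
$$H:=\frac{h_k(1-h_k)}{640d^2\Delta_k}\ge2.$$
Each active piece $P$ has a bettor, which works in *runs*. At the start of a run it sets $Y=0\in\mathbb R^d$ and $V=0$. It also draws $d$ independent families $\omega_1,\dots,\omega_d$ of four-wise independent uniform signs, indexed by the dyadic subintervals $F$ of $\{1,\dots,2^{\lceil\log_2N\rceil}\}$. Each family takes $O(\log N)$ bits [14]. Put
$$\varphi(m)=d^{-3/2}\Big(\sum_{F\ni m}\omega_l(F)\Big)_{l\le d},\qquad\text{so that }\|\varphi(m)\|\le1.$$

Suppose $P$ lies in row $i$. In a round with budget $m\in P$, the bettor proposes
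$$z_i=\langle Y,\varphi(m)\rangle/(16H^2).$$
It then receives a signal $\xi_i\in[-1,1]$, adds $\xi_i\varphi(m)$ to $Y$, and adds $\xi_i^2$ to $V$. A new run starts once $\|Y\|\ge H$ or $V\ge H^2$. Hence $|z_i|\le1/(16H)$. On inactive pieces, $z_i=0$.

> **Algorithm 2: Staircase**
>
> Start with $p=0$ and let $\mu=(1-\varepsilon_0)/2$. In each epoch of $B$ rounds:
> 1. Draw a location $i^*$ uniformly, set $\hat G=0\in\mathbb R^K$, and restart all bettors.
> 2. In each round, with budget $m$, choose one of three modes. Signals are zero unless stated otherwise.
>    - *Explore* (probability $\varepsilon_0$). Scan a uniform $m$-set. After a catch, add to $\hat G(m)$ the number $N/\varepsilon_0$ times a random sign of mean $g_{i^*}/m$.
>    - *Measure* (probability $\mu$). Scan with marginals $\tilde p$. After a catch, with probability $1-\tilde p_{I_t}$, send the signals $\xi_i=r_ig_i/(8\rho_{I_t})$, rounded without bias to adjacent multiples of $1/B$.
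>    - *Bet* (probability $\mu$). Scan with marginals $\beta(z)$ and ignore the outcome.
> 3. Apply $\mathrm{Step}(i^*,\eta\hat G)$.
> 4. While some column $m$ has sum above $2m$, draw $i$ uniformly and apply $\mathrm{Step}(i,-\eta\mathbf e_m)$.

## V. Adaptive Learning of the Defender

We first show why a new algorithm is needed.

**Proposition 1.** *Let $N=4$, $a=1$, $b=2$, and let $T$ be even. There is a fixed sequence of budgets and attacks on which Exp3.M-VP, with any parameter $\eta\le1/4$, has $\bar R(T)\ge T/8-3/\eta$.*

*Proof.* See Appendix A. ∎

Thus Theorem 1 and Corollary 1.1 of [1] do not hold as stated. Their proof writes $b$ in the exponent of the final weights, whereas the algorithm uses $M_t$.

**Theorem 2.** *For every $\varepsilon\in(0,1]$, a defender can guarantee $\bar R(T)\le\varepsilon T+(N/\varepsilon)^{O(1)}$ for all $T$*

1. *against every blind attacker, with $O\big(N\min\{\varepsilon^{-1/2},K\}\log^4(N/\varepsilon)\big)$ bits;*
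2. *against every watchful attacker, with $O\big(N\min\{\varepsilon^{-1},K\}\log(N/\varepsilon)\big)$ bits.*

The proof uses three lemmas. Fix a ranking $\sigma$. In this section, $x_i^m=\mathbf 1\{i\in A_m^\sigma\}$.

**Lemma 3.** *The vector $\beta(z)$ lies in $[0,1]^N$, sums to $m$, and satisfies $\beta_i(z)(1-\beta_i(z))\ge\rho_i/4$. For every attacked location $I$,*
$$x_I^m-\tilde p_I=\langle g,x^m-p^m\rangle,\qquad\beta_I(z)-\tilde p_I=\sum_ir_ig_iz_i,\qquad\sum_ir_i|g_i|\le8\rho_I.$$

In particular, the signals lie in $[-1,1]$. Given the past, the budget and $I_t=I$, they satisfy
$$\mathbb E\xi_i=\frac{\mu r_ig_i}8,\qquad\frac{\mu r_i^2g_i^2}{64\rho_I}\le\mathbb E\xi_i^2\le\frac{r_i^2g_i^2}{64\rho_I}+\frac1{B^2}.\tag{3}$$
If $\rho_I=0$, then every $r_ig_i$ vanishes, and we read these ratios as zero.

Define a potential and a rounding cost by
$$\Psi=\sum_{i,m}\Big[(p_i^m-x_i^m)^2+\sum_{k:\,h_k<p_i^m}\Delta_k^2\Big],\qquad\Gamma_i(y)=\sum_P\Delta_{k(P)}\max_{A\subseteq P}y(A).$$
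Here $P$ ranges over the pieces of row $i$, $k(P)$ is its level, and $A$ ranges over intervals, including the empty one. We have $0\le\Psi\le N^2$ and $|\Gamma_i(y)-\Gamma_i(y')|\le\|y-y'\|_1$.

**Lemma 4.** *If $\|y\|\le n^{-2}$, the potential $\Psi^+$ after $\mathrm{Step}(i,y)$ satisfies*
$$\mathbb E\Psi^+\le\Psi-2\langle y,x_i-p_i\rangle+\|y\|^2+2\Gamma_i(y).$$

Within an epoch, let $G_i(m)$ be the sum of $g_i$ over the rounds with budget $m$.

**Lemma 5.** *Against a blind attacker, an active piece $P$ of row $i$ at level $k$ satisfies, over one epoch,*
$$\mathbb E\sum_{t:M_t\in P}8z_i\xi_i\ \ge\ \Delta_k\,\mathbb E\max_{A\subseteq P}G_i(A)-\frac1{2H^2}\,\mathbb E\sum_{t:M_t\in P}\xi_i^2-\sqrt{NB}.$$

The lemmas are proved in Appendices B, C and D.

*Proof of Theorem 2.* Condition on the history before a complete epoch. By Lemma 3 and (3), the expected regret of the epoch against $\sigma$ is at most
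$$\varepsilon_0B+\mathbb E\sum_i\langle G_i,x_i-p_i\rangle-\mathbb E\sum_{t,i}8z_i\xi_i.\tag{4}$$

*The table update.* For the analysis, give every location its own accumulator $\hat G_i$. The choice of $i^*$ does not affect play during the epoch, so we may draw it at the end. The difference $\hat G_i-G_i$ is a sum of $B$ martingale differences, each with second moment at most $(N/\varepsilon_0)^2$. Hence
$$\sum_i\mathbb E\|\hat G_i-G_i\|_1\le N^{5/2}\sqrt B/\varepsilon_0\le\varepsilon_0B.$$
Also $\|\hat G_i\|\le NB/\varepsilon_0$, so $\|\eta\hat G_i\|\le n^{-2}$ and $N\eta\|\hat G_i\|^2\le\varepsilon_0B$. Apply Lemma 4 to step 3, average over $i^*$, and multiply by $N/(2\eta)$:
$$\mathbb E\sum_i\langle G_i,x_i-p_i\rangle\le\frac N{2\eta}\mathbb E[\Psi-\Psi^+]+2\varepsilon_0B+\mathbb E\sum_i\Gamma_i(G_i).\tag{5}$$

In step 4 we have $\Gamma_i(-\eta\mathbf e_m)=0$ and $\sum_i(p_i^m-x_i^m)\ge1$. By Lemma 4, each iteration changes $\Psi$ by at most $\eta^2-2\eta/N<0$ in expectation. Since $\Psi$ is bounded, the loop ends almost surely. Inequality (5) remains true with $\Psi^+$ measured after the loop.

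*The rounding cost.* Consider a piece at level $k<n$, and write $r=h_k(1-h_k)$. By (2), either $r<n^{-2}$ and $\Delta_k\le7/n^2$, or $\Delta_k^2\le49r/n^2$.

If the piece is inactive, then $r<1280d^2\Delta_k$, and both cases give $\Delta_k\le\varepsilon_0$. This also holds for $k=n$. Since $g_i\le\mathbf 1\{I_t=i\}$, the inactive pieces contribute at most $\varepsilon_0B$ to $\sum_i\Gamma_i(G_i)$.

If the piece is active, then $r\ge\Delta_k\ge n^{-2}$, and therefore
$$H^{-2}\le(4480d^2/n)^2/r\le\varepsilon_0/r.$$
Use (3), Lemma 3 and $g_i^2\le|g_i|$. In each round, the terms $\mathbb E\xi_i^2/(2H^2)$ of the active pieces sum to at most $\varepsilon_0/16+N/B^2\le\varepsilon_0$. There are at most $N^2$ pieces, and $N^2\sqrt{NB}\le\varepsilon_0B$. Lemma 5 now gives
$$\mathbb E\sum_i\Gamma_i(G_i)-\mathbb E\sum_{t,i}8z_i\xi_i\le3\varepsilon_0B.\tag{6}$$

Combine (4)–(6) and sum over epochs. An incomplete final epoch costs at most $B$, so $\bar R(T)\le6\varepsilon_0T+N^3/\eta+B$.

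*Memory.* There are at most $N\min\{n+1,K\}$ pieces. Each takes $O(d)$ bits. Its bettor takes $O(d^2)$ bits, because every counter has $B^{O(1)}$ possible values. The accumulator, $i^*$ and the position in the epoch take $O(Nd)$ bits. This proves part 1.

For part 2, remove the bettors and take $n=\lceil2/\varepsilon_0\rceil$. Then every $\Delta_k\le\varepsilon_0$, so (6) holds without Lemma 5. Inequalities (4) and (5) did not use blindness. ∎

## VI. Adaptive Learning of the Attacker

Against Algorithm 1, a defender with low regret must keep its recent coverage close to the secret target. A short window of its play then reveals the target. The attacks within that window carry too little information to account for this, so the rest must have been in memory.

**Theorem 6.** *Let $1\le L\le K$ be an integer, and put*
$$\delta=\frac{\lfloor K/L\rfloor}N,\qquad D=L(N-1),\qquad\gamma=\frac{\delta^2\,4^{-S/D}}{3000}.$$
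*Let $T\ge2N^2/\gamma^2$. For every $S$-bit defender, some blind attacker forces $\bar R(T)\ge\gamma T/24$, and some watchful attacker forces*
$$\bar R(T)\ge\min\{\sqrt N,1/\delta\}\,\gamma T/24.$$

*Proof.* See Appendix E. ∎

Choosing $L$ according to the memory gives the following bound.

**Corollary 6.1.** *There are absolute constants $c_0,C_0>0$ with the following property. If $N\le S\le NK$ and $T\ge C_0N^2(S/K)^4$, every $S$-bit defender can be forced to have*
$$\frac{\bar R(T)}T\ge\begin{cases}c_0(K/S)^2&\text{by a blind attacker,}\\ c_0\min\{K/S,\ \sqrt N(K/S)^2\}&\text{by a watchful attacker.}\end{cases}$$

*Proof.* Take $L=\lceil S/N\rceil$. Then $L\le K$, $S/D\le2$, and $\delta\ge K/(2LN)\ge K/(4S)$. ∎

For example, let $K=\Omega(N)$. A defender that stores $N$ weights of $\ell\le K$ bits each has long-run average regret $\Omega(1/\ell^2)$, whatever its update rule.

**Corollary 6.2.** *For fixed $N,a,b$, regret $O(\sqrt T)$ against blind attackers requires at least $(\frac14-o(1))K(N-1)\log_2T$ bits.*

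*Proof.* Take $L=K$. If $S\le(\frac14-\zeta)D\log_2T$ for a fixed $\zeta>0$, then $\gamma=\Omega(T^{-1/2+2\zeta})$. Theorem 6 applies for large $T$ and gives regret $\Omega(T^{1/2+2\zeta})$. ∎

## VII. The Memory–Regret Tradeoff

Let $S_{\rm blind}(\varepsilon)$ be the least $S$ such that, for all large $T$, some $S$-bit defender has $\bar R(T)\le\varepsilon T$ against every blind attacker. Define $S_{\rm watch}(\varepsilon)$ likewise. The notation $\tilde\Theta$ hides powers of $\log(N/\varepsilon)$, which occur only in the upper bounds.

**Theorem 7.** *Fix $\alpha>0$ and suppose $K\ge\alpha N$. There is $c>0$ such that, with all constants depending only on $\alpha$,*
$$S_{\rm blind}(\varepsilon)=\tilde\Theta\big(N\min\{\varepsilon^{-1/2},N\}\big)\quad\text{for }\varepsilon\le c,$$
$$S_{\rm watch}(\varepsilon)=\tilde\Theta(N/\varepsilon)\quad\text{for }N^{-1/2}\le\varepsilon\le c.$$
*For arbitrary $K$ and $\varepsilon<c_0/N^2$, both quantities are $\tilde\Theta(NK)$.*

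*Proof.* The upper bounds follow from Theorem 2 with $\varepsilon/2$ in place of $\varepsilon$.

For the lower bounds, take $c<c_0\alpha^2$. Corollary 6.1 at $S=N$ shows that more than $N$ bits are needed. Against blind attackers it then gives $S>NK$ or $S\ge K\sqrt{c_0/\varepsilon}$. Against watchful attackers it gives
$$S\ge\min\{NK,\ c_0K/\varepsilon,\ KN^{1/4}\sqrt{c_0/\varepsilon}\},$$
which is $\Omega(K/\varepsilon)$ when $\varepsilon\ge N^{-1/2}$. The last claim follows from Corollary 6.1 at $S=NK$. ∎

## VIII. Conclusions

When the budget varies widely, the defender in the game of [1] needs about $\varepsilon^{-1/2}$ bits per location, until it can afford an entry for every location and budget. One weight per location is therefore too little. Concealing the scanned sets also has a measurable value, since revealing them raises the requirement to about $\varepsilon^{-1}$ bits per location for $\varepsilon\ge N^{-1/2}$.

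The additive polynomial in Theorem 2 is large, and we have not optimized it. We have not determined the tradeoff at intermediate accuracies when $K=o(N)$, or for watchful attackers when $N^{-2}\ll\varepsilon\ll N^{-1/2}$. The memory lower bounds use adaptivity and do not cover oblivious attackers.

## Appendix A: Proof of Proposition 1

This appendix uses the notation of [1]. Exp3.M-VP starts with weights $w_i=1$. For budget $M$, let $\theta_M=(1/M-\eta/N)/(1-\eta)$. If some weight reaches the fraction $\theta_M$ of the total, the largest weights are temporarily capped at a common value, equal to that fraction of the capped total. With $w'$ the resulting weights, location $i$ is scanned with probability
$$\hat\alpha_i=M\Big((1-\eta)\frac{w_i'}{\sum_jw_j'}+\frac\eta N\Big).$$
Each uncapped weight is then multiplied by $\exp(M\eta\hat y_i/N)\le e$, where $\hat y_i=\mathbf 1\{I_t=i\in J_t\}/\hat\alpha_i$.

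Let $M_t=I_t=2$ in odd rounds and $M_t=I_t=1$ in even rounds. The ranking $1,2,3,4$ catches every attack. We have $\theta_1>1$ and $1/2<\theta_2\le7/12$. So nothing is capped in even rounds, and at most one location is capped in odd rounds.

Always $w_3=w_4=1\le w_1$. If location 2 is uncapped in an odd round, then $w_2<\frac7{12}(w_2+3w_1)$, so $w_2<4.2w_1$. Hence $\ln(w_2/w_1)\le\ln(4.2e)<5/2$ at all times.

Let $Z$ be the expected number of odd rounds in which location 2 is capped. The estimates $\hat y_i$ are unbiased, so the final weights satisfy
$$\frac52\ge\mathbb E\ln\frac{w_2}{w_1}=\frac\eta2\Big(\frac T2-Z\Big)-\frac\eta4\cdot\frac T2.$$
Thus $Z\ge T/4-5/\eta$. After each such round $w_2>w_1$, so the next attack is missed with probability at least $1/2$. Therefore $\bar R(T)\ge Z/2\ge T/8-3/\eta$. ∎

## Appendix B: Proof of Lemma 3

Write $p=p^m$. We first show that $\tilde p\in[0,1]^N$ and
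$$r_i+Qw_i\le8\rho_i.\tag{7}$$

If $|U|<Q/2$, then $|\tilde p_i-p_i|\le r_i/2$. So $\tilde p_i\ge p_i/2$ and $1-\tilde p_i\ge(1-p_i)/2$. Hence $r_i+Qw_i=2r_i\le8\rho_i$.

If $U\ge Q/2$, we use $U\le m$. Then $\tilde p_i=mw_i\in[p_i/2,p_i]$, so $r_i\le2\rho_i$. Moreover $Uw_i\le\tilde p_i$ and $Uw_i=p_i-\tilde p_i\le1-\tilde p_i$. Hence $Qw_i\le2\min\{\tilde p_i,1-\tilde p_i\}\le4\rho_i$.

The remaining case follows by replacing $(p,m,U)$ with $(\mathbf 1-p,N-m,-U)$, since $-U\le m\le N-m$.

By (7), $|\beta_i(z)-\tilde p_i|\le\rho_i/2$. This gives $\beta(z)\in[0,1]^N$ and $\beta_i(1-\beta_i)\ge\rho_i/4$. The sum of $\beta(z)$ and the two identities follow by substitution, using $\sum_iw_i=1$ and $\sum_i(x^m_i-p_i)=-U$. Finally, $\sum_ir_i|g_i|\le r_I+Qw_I\le8\rho_I$. ∎

## Appendix C: Proof of Lemma 4

Drop the row index. Let $q$ be the projection of $p+y$, and let $p^+$ be its rounding. The row $x$ is nondecreasing, projection is nonexpansive, and $\mathbb Ep^+=q$. Therefore
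$$\mathbb E\|p^+-x\|^2=\|q-x\|^2+\mathbb E\|p^+-q\|^2\le\|p+y-x\|^2+\mathbb E\|p^+-p\|^2.$$

Since $\|q-p\|\le\|y\|\le n^{-2}$, each entry moves by at most one level. A move across gap $k$ adds $\Delta_k^2$ to $\|p^+-p\|^2$. It changes the second part of $\Psi$ by $+\Delta_k^2$ if it is upward and by $-\Delta_k^2$ if it is downward. Downward moves therefore cancel. An entry at level $k<n$ moves up with probability $(q^m-p^m)_+/\Delta_k$. Hence
$$\mathbb E\Psi^+\le\Psi-2\langle y,x-p\rangle+\|y\|^2+2\sum_P\Delta_{k(P)}\sum_{m\in P}(q^m-p^m)_+.$$

For a piece $P$ at level $k$, the set $A=\{m\in P:q^m>h_k\}$ is an interval. Suppose it is nonempty. The entry of $q$ just before $A$, if there is one, is at most $h_k$. So $q-s\mathbf 1_A$ is feasible for small $s>0$. Optimality of the projection gives $\sum_{m\in A}(q^m-p^m)\le y(A)$, which proves the lemma. ∎

## Appendix D: Proof of Lemma 5

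For $C\in\mathbb R^P$, extended by zero, let $\|C\|_*=\max_A|C(A)|$ over intervals $A$. This is a norm, and $\|C\|_*\le\|C\|_1$. We write $\xi=\xi_i\mathbf 1\{M_t\in P\}$.

*1) A fixed vector is detected.* Every interval is a disjoint union of at most $2d$ dyadic intervals. Hence $\sum_FC(F)^2\ge\|C\|_*^2/(2d)$.

The sum $X_l=\sum_F\omega_l(F)C(F)$ has $\mathbb EX_l^2=\sum_FC(F)^2$ and $\mathbb EX_l^4\le3(\mathbb EX_l^2)^2$. By the Paley–Zygmund inequality, $X_l^2\ge\frac12\mathbb EX_l^2$ with probability at least $1/12$. The $d$ families are independent, so
$$\Big\|\sum_mC(m)\varphi(m)\Big\|\ge\frac{\|C\|_*}{2d^2}\quad\text{with probability at least }1-e^{-d/12}.\tag{8}$$

*2) The signs stay hidden.* Condition on the history before a run's signs are drawn. Let $\tau$ be the last round of the run. Let $C_t(m)$ be the sum of its signals at budget $m$ up to round $t$, so that $Y_t=\sum_mC_t(m)\varphi(m)$.

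Let $\mathbb P_0$ be the law of the game in which this bettor proposes zero and keeps accumulating until the epoch ends. We still define $\tau$ by the original stopping rule. Under $\mathbb P_0$, the whole path $(C_t)$ is independent of the run's signs. Also $\|Y_t\|<H+1<2H$ for $t\le\tau$. Applying (8) at the first time that $\|C_t\|_*\ge4d^2H$ gives
$$\mathbb P_0(\|C_\tau\|_*\ge4d^2H)\le e^{-d/12}.$$

In a betting round, the scanned set affects later play only through $s_t$, because the attacker is blind. We may therefore omit these sets from the history. Up to $\tau$, the true law $\mathbb P$ then differs from $\mathbb P_0$ only in the Bernoulli parameter of $s_t$ in betting rounds with $M_t\in P$. By Lemma 3, the likelihood ratio of such a round has second moment under $\mathbb P_0$ at most
$$1+\frac{(r_ig_iz_i)^2}{\rho_{I_t}/4}\le1+\frac{r_i^2g_i^2}{64H^2\rho_{I_t}}.$$

Let $\Lambda_t$ be the cumulative likelihood ratio, and consider $\Lambda_t^2e^{-2V_t/H^2}$. In a measuring round it is multiplied by $e^{-2\xi^2/H^2}\le1-\xi^2/H^2$. In an exploring round it is unchanged. Averaging over the three modes and using the lower bound in (3) shows that it is a $\mathbb P_0$-supermartingale up to $\tau$.

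Since $V_\tau\le H^2+1$, we get $\mathbb E_0\Lambda_\tau^2\le e^3$. The Cauchy–Schwarz inequality then yields
$$\mathbb P(\|C_\tau\|_*\ge4d^2H)\le(e^3e^{-d/12})^{1/2}\le1/B.$$
Always $\|C_\tau\|_*\le B$. Thus $\mathbb E\|C_\tau\|_*\le5d^2H$ for every run, conditionally on the history before it.

*3) Each run pays.* Let $\nu$ be the number of runs in the epoch, and let $C$ be the sum of their final vectors. Part 2 and the triangle inequality give $\mathbb E\|C\|_*\le5d^2H\,\mathbb E\nu$.

Expanding $\|Y+\xi\varphi\|^2$ shows that the sum of $8z_i\xi$ over a run is at least $(\|Y_\tau\|^2-V_\tau)/(4H^2)$. Every run except possibly the last has $\|Y_\tau\|^2+V_\tau\ge H^2$. Therefore
$$\mathbb E\sum_t8z_i\xi\ge\frac{\mathbb E\nu-1}4-\frac{\mathbb E\sum_t\xi^2}{2H^2}\ge\frac{\mathbb E\|C\|_*}{20d^2H}-\frac14-\frac{\mathbb E\sum_t\xi^2}{2H^2}.$$

Put $r=h_k(1-h_k)$. By (3), on $P$ the difference $C-\mu rG_i/8$ is a sum of $B$ martingale differences with second moment at most $1$. Since $\mu\ge1/4$,
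$$\mathbb E\|C\|_*\ge\frac r{32}\,\mathbb E\max_{A\subseteq P}G_i(A)-\sqrt{NB}.$$
The identity $r/(640d^2H)=\Delta_k$ completes the proof. ∎

## Appendix E: Proof of Theorem 6

We use two known facts.

- **Vaaler's theorem [17].** The section of $[-\frac12,\frac12]^N$ by any $k$-dimensional linear subspace has $k$-dimensional volume at least $1$.
- **The Shannon lower bound [18].** Suppose $X$ has a density on $\mathbb R^D$ with differential entropy $h(X)$, and $\hat X$ is a function of $Z$. Then, with information measured in nats,
$$\mathbb E\|X-\hat X\|^2\ge\frac D{2\pi e}\exp\Big(\frac{2(h(X)-I(X;Z))}D\Big).\tag{9}$$

Run Algorithm 1 with the stated $\gamma$. Let $\kappa$ be the probability that a given entry $u_i^j$ is updated in a cycle. For the blind attacker, $\kappa=1/(2N)$ and we take $\lambda=1/12$. For the watchful attacker, $\kappa=1$ and we take $\lambda=\min\{\sqrt N,1/\delta\}/12$. In both cases $\delta\le1/2$, $2\lambda\delta\le1$ and $\lambda^2\le N\kappa/72$. It suffices to force regret $\lambda\gamma T/2$.

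*1) The target is a mixture of rankings.* Draw the $x^j$ independently and uniformly subject to (1). The full target $x$ lies in a $D$-dimensional affine space. Vaaler's theorem gives $h(x)\ge D\ln\delta$.

Put $m_0=0$, $x^0=0$, $m_{L+1}=N$ and $x^{L+1}=\mathbf 1$. Consecutive $m_j$ differ by at least $\delta N$, so $x^j\ge x^{j-1}$. Form the matrix whose columns with indices in $(m_{j-1},m_j]$ equal $(x^j-x^{j-1})/(m_j-m_{j-1})$. It is doubly stochastic, so by Birkhoff's theorem it is a mixture of permutation matrices. Hence some random ranking has $\mathbb P(i\in A^\sigma_{m_j})=x_i^j$ for all $i,j$.

Let $\mathcal R$ be the expected regret against this ranking, averaged over $x$. Some fixed target and ranking give regret at least $\mathcal R$.

*2) Low regret forces the estimates toward the target.* Let $\operatorname{cl}$ denote clipping to $[-\delta,\delta]$. Put $f=x-u$ and
$$\Phi=\sum_{i,j}\int_0^{f_i^j}\operatorname{cl}(s)\,ds\ge0.$$
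Initially $\Phi\le NL\delta^2/8$.

Consider a round with budget $m_j$, and condition on $x$, the past and $J_t=J$. Since $\operatorname{cl}$ is $1$-Lipschitz,
$$\mathbb E\Phi^+-\Phi\le\kappa\gamma\langle\phi,u^j-\mathbf 1_J\rangle+\kappa\gamma^2N/2.$$
The entries of $x^j-\mathbf 1_J$ sum to zero, so probes contribute no regret. The expected regret of the round is therefore
$$\frac\lambda{2N}\langle\phi,x^j-\mathbf 1_J\rangle\ge\frac\lambda{2N}\Big(\|\phi\|^2+\frac{\mathbb E\Phi^+-\Phi}{\kappa\gamma}-\frac{\gamma N}2\Big),$$
where we used $\langle\phi,f^j\rangle\ge\|\phi\|^2$.

Let $v_k=\frac1{NL}\mathbb E\sum_{i,j}\operatorname{cl}(f_i^j)^2$, evaluated at the start of cycle $k$. Summing over the $n_T=\lfloor T/L\rfloor$ complete cycles gives
$$\mathcal R\ge\frac{\lambda L}2\Big(\sum_{k=1}^{n_T}v_k-\frac{\gamma n_T}2-\frac{\delta^2}{8\kappa\gamma}\Big).\tag{10}$$

*3) A window carries little information.* Let $W=\lceil2/(\kappa\gamma)\rceil\le3/(\kappa\gamma)$, and consider the window of cycles $k,\dots,k+W-1$. Let $Z$ consist of:

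- all of the defender's randomness and the attacker's probe-or-strike coins;
- the defender's state at the start of the window;
- the attacked locations in the window.

Then $Z$ determines every scanned set in the window.

The first item is independent of $x$, and the second adds at most $S\ln2$ to $I(x;Z)$. By the chain rule, each $I_t$ adds at most $\ln N$ minus its entropy given $x$, the first item and all earlier attacks. This is the expected relative entropy of its conditional law from the uniform law. It is bounded by the expected $\chi^2$-divergence, which is at most $\lambda^2\mathbb E\|\phi\|^2/N$. Thus
$$I(x;Z)\le S\ln2+\lambda^2L\sum_{l=k}^{k+W-1}v_l.\tag{11}$$

*4) A window yields an estimate of the target.* Fix one entry $(i,j)$ and drop its indices. Let $u,u'$ be its values at the two ends of the window, with errors $f,f'$. Its number $X$ of updates is binomial with mean at least $2/\gamma$. Chebyshev's inequality gives $\mathbb P(X<1/\gamma)\le2\gamma$.

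If $X\ge1/\gamma$, put $\vartheta=(1-\gamma)^X\le1/2$. The number $(u'-\vartheta u)/(1-\vartheta)$ depends only on observations within the window, so it is a function of $Z$. Its distance from $x$ is at most $2|f'|+|f|$.

Let $\hat x$ be this number clipped to $[m_j/N-\delta/2,\ m_j/N+\delta/2]$. If $X<1/\gamma$, let $\hat x=m_j/N$. The error is always at most $\delta$. When $X\ge1/\gamma$, it is also at most $2|\operatorname{cl}(f')|+|\operatorname{cl}(f)|$. Summing over all entries,
$$\frac{\mathbb E\|x-\hat x\|^2}{NL}\le5(v_k+v_{k+W})+\frac\gamma2.\tag{12}$$

*5) Conclusion.* If the second term of (11) is at least $D/2$, then
$$\frac1W\sum_{l=k}^{k+W-1}v_l\ge\frac N{4\lambda^2W}\ge6\gamma.$$

Otherwise, apply (9) after projecting $\hat x$ onto the affine space of $x$, which can only reduce the error. Since $D\ge NL/2$,
$$\frac{\mathbb E\|x-\hat x\|^2}{NL}\ge\frac{\delta^24^{-S/D}}{4\pi e^2}\ge32\gamma.$$
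Then (12) gives $v_k+v_{k+W}\ge6\gamma$.

In both cases,
$$v_k+v_{k+W}+\frac1W\sum_{l=k}^{k+W-1}v_l\ge6\gamma.$$
Sum this over $1\le k\le n_T-W$. Each $v_l$ has total coefficient at most $3$, so $\sum_kv_k\ge2\gamma(n_T-W)$.

The assumption on $T$ gives $n_T\ge1/(\kappa\gamma^2)$. Hence
$$2\gamma W+\frac{\delta^2}{8\kappa\gamma}\le\frac1{4\kappa\gamma}\le\frac{\gamma n_T}4.$$
Substituting in (10) yields $\mathcal R\ge\frac58\lambda\gamma Ln_T\ge\lambda\gamma T/2$. ∎
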